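# The Price of Training Once: Lower Bounds for Model-Agnostic Private Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove lower bounds for differentially private algorithms that answer classification queries through black-box calls to a non-private learner. Bassily, Thakkar and Thakurta answer $m$ queries with error $\alpha$ using $\tilde O(V\sqrt{m/\alpha}/\epsilon)$ private examples, where $V$ is the VC dimension of the learner's hypotheses. Their algorithm trains all of its models in one batch. We show that their bound is optimal, up to logarithmic factors, among algorithms that train one batch of polynomially many models on the private points. This holds even if the training sets overlap, are reweighted, or are relabeled.

More generally, we show that $r$ rounds of training require $\tilde\Omega\big(V\sqrt{m/\alpha}/(\epsilon r)\big)$ examples. The hard instance is a distribution-free, improper agnostic PAC learner. We also give a matching algorithm for $r\le\min\{(\alpha m)^{1/6},\sqrt V\}$. In this range, retraining is both necessary and sufficient for a polynomial saving in private data, and the saving is proportional to the number of rounds.

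## 1 Introduction

We consider an algorithm that holds a private labeled dataset $D$ and must label $m$ public feature vectors. It knows nothing about the concept class, but it may run a non-private learner $\Theta$ on training sets of its choice. Bassily, Thakkar and Thakurta [BTT18] gave formal guarantees for this *model-agnostic* task. Following [NRS07, PAE+17], they train an ensemble on disjoint chunks of $D$ and privately aggregate its votes. In the realizable case, each chunk holds about $V/\alpha$ examples and there are about $\sqrt{\alpha m}/\epsilon$ chunks. We ask whether a model-agnostic algorithm must pay this second factor.

Fingerprinting codes [BUV14] explain why a *given* ensemble needs that many voters. They do not settle our question, because the algorithm chooses its own ensemble. It can train many more models on overlapping sets. It can also boost, since a PAC learner must succeed on every distribution, including one concentrated on its earlier mistakes. A hard learner therefore cannot hide its fingerprints in a fixed set of errors.

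We find that the answer depends on the number of *rounds* of training, that is, on how often the algorithm may inspect its models before choosing new training sets.

**Idea of the construction:** Every positive example has a secret rank. Our learner picks a lowest-ranked training example, the *leader*, and writes a codeword belonging to that example into the errors of its hypothesis. Large training sets tend to share leaders, so overlapping sets yield few new codewords. To meet new leaders, the algorithm must find the old ones, remove them, and train again.

**Our Techniques:** To withstand boosting, the learner has a hierarchy of hypotheses with geometrically decreasing error. A deeper level is more accurate, but fewer examples are eligible to lead it. We slide one query down the hierarchy until it is indistinguishable from a negative point. An accurate algorithm must change its answer along the way, and a fingerprinting identity charges that change to the leaders. Privacy limits the charge to each leader.

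### 1.1 Our Contributions

Call an algorithm *confined* if the feature vectors in its training sets all come from $D$, with arbitrary labels and multiplicities. The query-answering algorithm of [BTT18] is confined and uses one round.

**A lower bound for every number of rounds.** Section 3 contains our main result.

**Informal Theorem 1.1** (Corresponding to Theorem 3.8). *Let $\alpha m\ge1$ and $\delta\le\epsilon/\sqrt{\alpha m}$. Suppose that an $(\epsilon,\delta)$-private confined algorithm makes polynomially many calls to the learner in $r$ rounds and answers $m$ queries with error $\alpha$. Then its sample size is*
$$n=\tilde\Omega\left(\frac{V\sqrt{m/\alpha}}{\epsilon\,r}\right).$$
*The same holds without confinement when $\alpha m$ is below $V/r$ by a polylogarithmic factor.*

For $r=1$ this matches [BTT18, Theorem 4.3] in $V,m,\alpha$ and $\epsilon$ simultaneously. Equivalently, it matches their misclassification rate $\tilde O(mV^2/n^2)$. The number of calls enters only through its logarithm, so a polynomial saving in one round requires exponentially many models.

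**A matching algorithm.** Section 4 shows that the dependence on $r$ is real.

**Informal Theorem 1.2** (Corresponding to Theorem 4.4). *For $r\le\min\{(\alpha m)^{1/6},\sqrt V\}$, an efficient confined algorithm that sees the queries in advance achieves $n=\tilde O\big(V\sqrt{m/\alpha}/(\epsilon r)\big)$ in $r$ rounds.*

**Scope of the results.** The hard learner is improper, although its outputs and its target class have VC dimensions within a constant factor of each other. The query-answering analysis of [BTT18] does not use properness. We prove no lower bound for algorithms that require a proper learner. We also leave open tightness for larger $r$, and unconfined algorithms with many more queries.

### 1.2 Comparison with Relevant Prior Work

**Private prediction:** Dwork and Feldman [DF18] prove an $\Omega(V/(\alpha\epsilon))$ lower bound for a single query. Nandi and Bassily [NB20] record the bound of [BTT18] for all $m$ in the form $\tilde O\big(\frac V{\alpha\epsilon}\max\{1,\sqrt{\alpha m}\}\big)$, and improve the agnostic case. Liu et al. [LZCW21] sharpen the application to knowledge transfer. Yan [Yan26] obtains polylogarithmic dependence on $m$ for a known class. Block et al. [BBD+24] obtain linear dependence on $V$ using public data and exact optimization over the class itself. These last two results use more than the access studied here. We know of no earlier lower bound growing as $V\sqrt m$ for black-box access to a distribution-free learner.

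**Private evaluation of black-box functions:** Linder et al. [LRSS25], Steinke and Steinke [SS26], and Brown et al. [BLMS26] prove lower bounds on the number of calls needed to privatize a scalar statistic. These are the closest lower bounds to ours. They concern an overhead of about $\log(1/\delta)/\epsilon$. We use a variant of their observation that few large subsets cannot all be chosen so that one avoids a hidden set of records. Afzali, Ashtiani and Smith [AAS26] treat vector-valued functions while allowing exponentially many calls.

**Fingerprinting and parallel complexity:** Our codewords use the angular parametrization of Tardos [Tar08]. The correlation argument follows [BUV14, DSS+15], and hiding fingerprints among unanimous coordinates appears in [PTU24]. Revealing a hidden order a little in each round is a classical device [KUW88]. Analogous round lower bounds are known for boosting [KL24, LWY24]. The new ingredient is the hierarchy, which makes these arguments compatible with a valid PAC learner.

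**Stability and individual budgets:** Our algorithm uses the average-case stability of bagging [SBW24] and iterative clipping as in [BDKU20]. It retires heavily used records, as do [KMS21, FZ21]. Here a record's usage depends on the other records, so the decisions to retire records must themselves be masked.

## 2 Background and Preliminaries

The feature space is $\mathcal X=[0,1]$, and all maps are assumed suitably measurable. We identify a hypothesis with the set of points it labels $1$, and write $\triangle$ for symmetric difference. A *sample* is a finite sequence in $\mathcal X\times\{0,1\}$. The notations $\tilde O$ and $\tilde\Omega$ hide factors polylogarithmic in the problem parameters and the number of calls.

**Definition 2.1** (Differential privacy). Distributions $P,P'$ are *$(\epsilon,\delta)$-close* if $P(A)\le e^\epsilon P'(A)+\delta$ for every event $A$, and likewise with $P$ and $P'$ exchanged. An algorithm is *$(\epsilon,\delta)$-differentially private* if its output distributions are $(\epsilon,\delta)$-close on any two datasets that differ in one example.

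**Definition 2.2** ($V$-learner). A map $\Theta$ from samples to hypotheses is a *$V$-learner for $\mathcal H$* if:

1. its outputs lie in a class $\mathcal H'\supseteq\mathcal H$ of VC dimension at most $V$; and
2. on every sample, its output makes no more mistakes than any member of $\mathcal H$.

By uniform convergence, a $V$-learner is an agnostic PAC learner for $\mathcal H$. We use the following realizable guarantee.

**Lemma 2.3** ([BEHW89]). *Let $\mathcal D$ be realizable by $\mathcal H$. Given at least $C(V\ln(e/a)+\ln(1/\beta))/a$ independent examples, a $V$-learner for $\mathcal H$ has error at most $a$ with probability at least $1-\beta$. Here $C$ is an absolute constant.*

**Definition 2.4** ($(r,K)$-algorithm). An *$(r,K)$-algorithm* receives a dataset $D$ of $n$ examples and queries $u_1,\dots,u_m\in\mathcal X$. In each of $r$ rounds it submits a batch of samples to $\Theta$, with at most $K$ samples in total. It receives an evaluation oracle for each resulting hypothesis. It may evaluate these oracles adaptively at any finite number of points, and evaluations do not count as rounds. Finally, it outputs $\hat y\in\{0,1\}^m$.

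- It is *$(\epsilon,\delta)$-private* if it is $(\epsilon,\delta)$-differentially private in $D$ for every $V$-learner and every list of queries.
- It is *$\alpha$-accurate* if its expected fraction of mistakes is at most $\alpha$ whenever $\Theta$ is a $V$-learner for some $\mathcal H$, and the examples and labeled queries $(u_k,y_k)$ are drawn independently from a distribution realizable by $\mathcal H$.

The algorithm sees all queries at once, so our lower bound also covers online algorithms. Two standard privacy tools are needed in Section 4.

**Lemma 2.5** (Gaussian composition [BS16]). *Suppose that two processes each release a sequence of vectors. Given any common history, let their $t$-th vectors be Gaussian with covariance $\sigma_t^2I$ and with means at distance at most $\kappa_t\sigma_t$. Put $\kappa^2=\sum_t\kappa_t^2$. Then the processes are $(\kappa^2/2+\kappa\sqrt{2\ell},\,e^{-\ell})$-close for every $\ell>0$.*

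**Lemma 2.6** (Subsampling [BBG18]). *Running a $(1,\delta)$-differentially private algorithm on $n'$ of $n$ examples, drawn uniformly without replacement, is $(\ln(1+(e-1)n'/n),\,\delta)$-differentially private.*

## 3 A Lower Bound for Answering Classification Queries

Throughout this section, let $0<\alpha\le1/8$, $0<\epsilon\le1$ and $m\ge1/\alpha$. Let $\mathcal A$ be an $(\epsilon,\delta)$-private, $\alpha$-accurate $(r,K)$-algorithm. Define
$$L=1+\lceil\ln(100(n+m))\rceil,\qquad N=100(n+m)^2,\qquad \lambda=(L+1)\ln(100KL).$$
We assume $V\ge C_0\ln(n+m)$, where the absolute constant $C_0$ is large enough that $V\ge8(L+1)$ and $V>8\ln(LN+2)$. Put
$$\mu=4\alpha,\qquad v=\left\lfloor\frac V{8(L+1)}\right\rfloor,\qquad \tau=\frac{r\ln(100KL)}v\le\frac{16r\lambda}V. \tag{1}$$
Finally, we assume that at least one of the following holds:

- **(a)** $\mathcal A$ is confined.
- **(b)** $\alpha m\le V/(10^4r\lambda)$.

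### 3.1 The Hard Learner

A *configuration* consists of:

- a set $G\subset\mathcal X$ of at most $N$ *positive* points;
- a *depth* $\theta(x)>0$ and a *rank* $\rho(x)$ for each $x\in G$, with all ranks distinct;
- a set $\Lambda\subseteq G$ of *eligible* points;
- for every level $j\in[L]$ and every $z\in G$, a set $h_{j,z}$ satisfying
$$\{x\in G:\theta(x)\le j-1\}\ \subseteq\ h_{j,z}\ \subseteq\ \{x\in G:\theta(x)<j\}. \tag{2}$$

The choices left open by (2) form the codeword of $z$ at level $j$. Write $G_j=\{x\in G:\theta(x)>j-2\}$. Each configuration defines the following learner.

> **Algorithm 1** $\Theta_{\sf lead}$: Learner with leaders
>
> **Input:** a sample whose set of distinct feature vectors is $T$.
>
> 1. Set $g_0=\emptyset$ and $g_{L+1}=G$.
> 2. For $j\in[L]$, the *leader of level $j$* is the point $z$ of least rank in $T\cap G_j\cap\Lambda$. Set $g_j=h_{j,z}$, or $g_j=G$ if there is no such point.
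> 3. Let $j^*$ be the largest $j\in[L+1]$ with $|T\cap(g_j\setminus g_{j-1})|>v$, or $0$ if there is none.
> 4. Output $g_{j^*}\triangle E$, where $E\subseteq T$ minimizes the number of mistakes subject to $|E|\le V/4$. Break ties lexicographically.

**Lemma 3.1** (Validity of $\Theta_{\sf lead}$). *For every configuration, $\Theta_{\sf lead}$ is a $V$-learner for $\mathcal H=\{G\triangle E:|E|\le V/8\}$, a class of VC dimension $\lfloor V/8\rfloor$.*

*Proof.* We have $g_{j^*}\subseteq G$ and $G\setminus g_{j^*}\subseteq\bigcup_{j>j^*}(g_j\setminus g_{j-1})$. By the choice of $j^*$, the sets $g_{j^*}$ and $G$ differ on at most $(L+1)v\le V/8$ points of $T$. Every member of $\mathcal H$ therefore agrees on $T$ with one of the candidates in Step 4. This proves the second condition of Definition 2.2.

All outputs, and all members of $\mathcal H$, have the form $g\triangle E$, where $|E|\le V/4$ and $g$ is one of at most $LN+2$ sets. By Hoeffding's inequality, the number of patterns they induce on $V$ points is at most
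$$(LN+2)\sum_{i\le V/4}\binom Vi\le(LN+2)\,e^{-V/8}\,2^V<2^V .$$
This proves the first condition. ∎

Call level $j\in[L+1]$ *active* for $T$ if $|T\cap G_j|\ge v$. The active levels form an initial segment. By (2),
$$g_j\setminus g_{j-1}\subseteq G_j\qquad\text{for all }j\in[L+1], \tag{3}$$
so $j^*$ is zero or active. In particular, the leaders of inactive levels do not affect the output.

**Lemma 3.2** (Unseen points). *Suppose that some points of $G$ have uniformly random locations, independent of the input to $\mathcal A$, its coins, and the rest of the configuration. Deleting them from the configuration almost surely leaves the run of $\mathcal A$ unchanged.*

*Proof.* Consider the run with these points deleted. It is independent of their locations and uses only finitely many points in its samples and evaluations. Almost surely it uses none of the deleted points. In that case both learners give the same answer to each evaluation, so the runs coincide. ∎

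### 3.2 Few Rounds Reveal Few Leaders

We now randomize the configuration. For $j\in[L]$, define the continuous function
$$p_j(\theta)=\begin{cases}1,&\theta\le j-1,\\ \cos^2\!\big(\tfrac\pi2(\theta-j+1)\big),&j-1<\theta<j,\\ 0,&\theta\ge j.\end{cases}$$
On $(j-1,j)$ it satisfies
$$(p_j')^2=\pi^2\,p_j(1-p_j). \tag{4}$$
To draw a *random configuration on $G$*, give all points independent depths and ranks from the exponential distribution of mean $1$. Then put $x$ in $h_{j,z}$ with probability $p_j(\theta(x))$, independently for every $(j,z,x)$.

Draw private points $x_1,\dots,x_n$ and queries $u_1,\dots,u_m$ independently and uniformly from $\mathcal X$. Label each point $1$ independently with probability $\mu$. Let $G$ be the set of points labeled $1$, draw a random configuration on $G$, and run $\mathcal A$ with $\Theta_{\sf lead}$. We compare two experiments that share all this randomness, including the coins of $\mathcal A$.

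- In **Experiment I**, $\Lambda=G$.
- In **Experiment II**, $\Lambda$ consists of the positive *private* points of rank less than $\tau$.

We apply accuracy in the first experiment and privacy in the second. The latter is legitimate even though the learner depends on $D$, because privacy holds for every $V$-learner on every pair of neighboring datasets.

**Lemma 3.3** (Accuracy in Experiment I).
$$\frac1m\sum_{k=1}^m\Big(\Pr\nolimits_{\rm I}[\hat y_k=1\mid y_k=1]-\Pr\nolimits_{\rm I}[\hat y_k=1\mid y_k=0]\Big)\ge0.73 .$$

*Proof.* Draw a set $G^+$ of $N$ independent uniform points and a random configuration on it, with every point eligible. Let $\mathcal D$ return, with probability $\mu$, a uniform point of $G^+$ labeled $1$. Otherwise it returns a uniform point of $\mathcal X$ labeled $0$. This distribution is realized by $G^+$.

Run $\mathcal A$ on examples and queries from $\mathcal D$. Let $e_b$ be its error probability on a query with label $b$, averaged over the queries and the configuration. Lemma 3.1 and accuracy give $\mu e_1+(1-\mu)e_0\le\alpha$. Since $\mu\le1/2$, we obtain $e_0+e_1\le\alpha/\mu=1/4$.

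Given the labels, the positive draws are distinct except with probability $(n+m)^2/N=0.01$. Conditioned on their being distinct, delete the undrawn points of $G^+$ using Lemma 3.2. What remains is exactly Experiment I. Each of the two conditional probabilities thus changes by at most $0.01$. ∎

Let $\mathcal E$ be the following event in Experiment I: for every submitted sample, level $L+1$ is inactive and every active level is led by a private point of rank less than $\tau$.

**Lemma 3.4** (Leaders have small rank). *For all $k\in[m]$ and $b\in\{0,1\}$, we have $\Pr[\mathcal E\mid y_k=b]\ge0.97$. On $\mathcal E$, the two experiments have the same run.*

*Proof.* The probability that $G_{L+1}\ne\emptyset$ is at most $(n+m)e^{-(L-1)}\le0.01$. Fix all the randomness except the ranks, and suppose that $G_{L+1}=\emptyset$.

Put $\Delta=\tau/r$, and let $\mathcal F_t$ be generated by the truncated ranks $\min\{\rho(x),t\Delta\}$ for $x\in G$. Let $\mathcal E_t$ be the event that all leaders of active levels in the first $t$ rounds have rank less than $t\Delta$. Given $\mathcal F_t$, we can simulate these rounds until an active level contains no point of rank less than $t\Delta$. Hence $\mathcal E_t\in\mathcal F_t$, and on $\mathcal E_t$ the samples of round $t+1$ are determined by $\mathcal F_t$.

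Consider one such sample and one of its active levels $j$. The set $T\cap G_j$ has at least $v$ points. By memorylessness, the conditional probability that all of them have rank at least $(t+1)\Delta$ is at most $e^{-v\Delta}$. Summing over rounds, samples and levels gives
$$\Pr[\neg\mathcal E_r]\le KLe^{-v\Delta}=0.01 .$$

Under (a), all leaders are private points. Under (b), the conditional probability that some positive query has rank less than $\tau$ is at most $(1+\mu m)\tau\le5\alpha m\tau\le0.01$. This proves the first assertion.

On $\mathcal E$, the leader of each active level is also eligible in Experiment II, and so it leads that level there too. The runs coincide by induction on the rounds. ∎

Define
$$a_k(\theta)=\Pr\nolimits_{\rm II}\big[\hat y_k=1\ \big|\ y_k=1,\ \theta(u_k)=\theta\big].$$
The next lemma says that this function must fall substantially as the query gets deeper.

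**Lemma 3.5** (Deep positives look negative). *If $\theta$ is exponential with mean $1$, then*
$$\sum_{k=1}^m\big(\mathbb E\,a_k(\theta)-a_k(L)\big)\ge m/2 .$$

*Proof.* Lemma 3.4 gives $\mathbb E\,a_k(\theta)\ge\Pr_{\rm I}[\hat y_k=1\mid y_k=1]-0.03$.

Next, condition on $y_k=0$, and modify Experiment II by adding $u_k$ to $G$ with depth $L$. This point is ineligible and belongs to no $h_{j,z}$. The modified run therefore outputs $\hat y_k=1$ with probability $a_k(L)$.

On $\mathcal E$, the modification changes no answer of the learner. Indeed, for a previously active level, the leader and the set $g_j$ are unchanged. A previously inactive level now has $|T\cap G_j|\le v$, so by (3) it still cannot be selected in Step 3. Consequently
$$a_k(L)\le\Pr\nolimits_{\rm I}[\hat y_k=1\mid y_k=0]+0.03 .$$
The claim follows from Lemma 3.3. ∎

### 3.3 Tracing the Leaders

From now on we work in Experiment II. Let $B_{ij}$ be the event that $x_i\in\Lambda\cap G_j$. It depends only on the label, rank and depth of $x_i$, and
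$$\Pr[B_{ij}]\le\mu\tau e^{2-j}. \tag{5}$$
On $B_{ij}$, define $\xi^{ij}\in\mathbb R^m$ as follows. If $u_k$ is positive with depth $\theta\in(j-1,j)$, put
$$s^{ij}_k=\frac{p_j'(\theta)\,\big(\mathbf 1[u_k\in h_{j,x_i}]-p_j(\theta)\big)}{p_j(\theta)(1-p_j(\theta))},\qquad \xi_k^{ij}=-\frac{e^\theta-1}{\mu}\,s_k^{ij}.$$
Otherwise put $\xi_k^{ij}=0$. By (4), given the labels and depths, $s_k^{ij}$ has mean $0$ and second moment $\pi^2$.

**Lemma 3.6** (Accuracy forces correlation).
$$\sum_{i=1}^n\sum_{j=1}^L\mathbb E\big[\mathbf 1_{B_{ij}}\langle\hat y,\xi^{ij}\rangle\big]\ge m/2 .$$

*Proof.* A positive query $u_k$ is never eligible. Its depth therefore affects the run only through the bits $\mathbf 1[u_k\in h_{j,z}]$ with $z\in\Lambda\cap G_j$. Thus $a_k$ is a polynomial in $p_1(\theta),\dots,p_L(\theta)$. In particular it is continuous, piecewise smooth, and constant on $[L,\infty)$.

On $(j-1,j)$, only $p_j$ varies. Differentiating the product distribution of the bits gives
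$$a_k'(\theta)=\mathbb E\Big[\hat y_k\sum_i\mathbf 1_{B_{ij}}s_k^{ij}\ \Big|\ y_k=1,\ \theta(u_k)=\theta\Big].$$
Multiply by $-(e^\theta-1)/\mu$ and integrate against $\mu e^{-\theta}\,d\theta$, the density of a query being positive with depth $\theta$. Summing over $j$ gives
$$\sum_{i,j}\mathbb E\big[\mathbf 1_{B_{ij}}\hat y_k\xi_k^{ij}\big]=-\int_0^L(1-e^{-\theta})\,a_k'(\theta)\,d\theta=\mathbb E\,a_k(\theta)-a_k(L),$$
where the last step is integration by parts. Sum over $k$ and apply Lemma 3.5. ∎

**Lemma 3.7** (Privacy limits correlation). *For all $i$ and $j$,*
$$\mathbb E\big[\langle\hat y,\xi^{ij}\rangle\mid B_{ij}\big]\le2\pi\epsilon\sqrt{me^j/\mu}+2\pi\delta m .$$

*Proof.* Condition on $B_{ij}$ throughout, and write $\xi=\xi^{ij}$. Each coordinate satisfies
$$\mathbb E\,\xi_k^2=\int_{j-1}^j\mu e^{-\theta}\,\frac{\pi^2(e^\theta-1)^2}{\mu^2}\,d\theta\le\frac{\pi^2e^j}\mu,\qquad \mathbb E|\xi_k|\le\int_{j-1}^j\pi(1-e^{-\theta})\,d\theta\le\pi. \tag{6}$$

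Let $\hat y'$ be the output of $\mathcal A$ with the same learner and queries, after replacing the $i$-th private example by $(0,0)$. Put $X=\langle\hat y,\xi\rangle$ and $X'=\langle\hat y',\xi\rangle$.

First fix the data and the configuration, so that $|X|,|X'|\le\|\xi\|_1$. Privacy applies by Lemma 3.1. Integrating the tails of the positive and negative parts gives
$$\mathbb EX_+\le e^\epsilon\,\mathbb EX'_++\delta\|\xi\|_1,\qquad \mathbb EX_-\ge e^{-\epsilon}\,\mathbb EX'_--\delta\|\xi\|_1 .$$
Subtract, use $\epsilon\le1$, and average over the data and the configuration. This yields
$$\mathbb EX\le\mathbb EX'+2\epsilon\,\mathbb E|X'|+2\delta\,\mathbb E\|\xi\|_1. \tag{7}$$

The location of $x_i$ is independent of the modified input. By Lemma 3.2, $\hat y'$ almost surely does not depend on $h_{j,x_i}$. Given all the other randomness, the coordinates of $\xi$ are independent and centered. Hence $\mathbb EX'=0$ and $\mathbb E(X')^2\le\sum_k\mathbb E\,\xi_k^2$. Substituting (6) into (7) finishes the proof. ∎

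The last two lemmas give the main theorem.

**Theorem 3.8** (Sample complexity lower bound for $r$ rounds). *Let $0<\alpha\le1/8$, $0<\epsilon\le1$, $m\ge1/\alpha$ and $V\ge C_0\ln(n+m)$. Let $\mathcal A$ be an $(\epsilon,\delta)$-private, $\alpha$-accurate $(r,K)$-algorithm. If $\mathcal A$ is confined, or if $\alpha m\le V/(10^4r\lambda)$, then*
$$n\ \ge\ \frac{V}{10^4\,\alpha\,r\,\lambda}\,\min\left\{\frac{\sqrt{\alpha m}}\epsilon,\ \frac1\delta\right\},$$
*where $\lambda=O\big(\log(n+m)\cdot\log(K\log(n+m))\big)$ is as defined above.*

*Proof.* Lemmas 3.6 and 3.7, together with (5), give
$$\frac m2\le n\mu\tau\sum_{j\ge1}e^{2-j}\Big(2\pi\epsilon\sqrt{me^j/\mu}+2\pi\delta m\Big)\le n\mu\tau\Big(72\,\epsilon\sqrt{m/\mu}+28\,\delta m\Big).$$
Substituting $\mu=4\alpha$ yields $1\le288\,n\alpha\tau\,(\epsilon/\sqrt{\alpha m}+\delta)$. Now apply (1). ∎

**Implications for knowledge transfer:** Assume $\delta\le\epsilon/\sqrt V$. The private sample bound $\tilde O(V^{3/2}/(\alpha\epsilon))$ of [LZCW21] comes from labeling $\tilde\Theta(V/\alpha)$ public points. By Theorem 3.8, no confined one-round algorithm with polynomially many calls can perform this labeling step with polynomially fewer examples.

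Now drop confinement, and suppose that an $r$-round algorithm answers any number of queries with a single sample size $n$. For $r$ below $V$ by a polylogarithmic factor, choosing $\alpha m=\tilde\Theta(V/r)$ in case (b) gives
$$n=\tilde\Omega\left(\frac{V^{3/2}}{\alpha\,\epsilon\,r^{3/2}}\right).$$
Thus achieving $n=\tilde O(V/(\alpha\epsilon))$ for every $m$ requires $\tilde\Omega(V^{1/3})$ sequential rounds, whatever training sets are used.

## 4 Privately Answering Classification Queries with Retraining

The hard learner suggests a strategy: repeatedly find the influential records, retire them, and average over the rounds. We first analyze this strategy for an arbitrary bounded function, and then instantiate it for classification.

### 4.1 Retiring Influential Records

Consider a dataset of $s$ records. Let $F$ map subsets of $[s]$ to the Euclidean unit ball of $\mathbb R^m$, where $F(T)$ depends on the dataset only through the records indexed by $T$. Fix $q\in(0,1/2]$. For $S\subseteq[s]$, let $S_q$ contain each element of $S$ independently with probability $q$. We abbreviate $S\cup\{i\}$ and $S\setminus\{i\}$ by $S+i$ and $S-i$.

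Define $f(S)=\mathbb E\,F(S_q)$. For $i\in S$, define
$$\partial_if(S)=\mathbb E_{T\sim(S-i)_q}\big[F(T+i)-F(T)\big],\qquad I_i(S)=\|\partial_if(S)\|\le2 .$$
We call $I_i(S)$ the *influence* of $i$, and set it to $0$ for $i\notin S$.

**Lemma 4.1** (Influences). *For all $S$ and $i$:*

1. $\|f(S)-f(S-i)\|=qI_i(S)$;
2. $\sum_jI_j(S)^2\le2/q$;
3. $\sum_{j\ne i}\big(I_j(S)-I_j(S-i)\big)^2\le8q$.

*Proof.* Part 1 follows by conditioning on whether $i\in S_q$.

For part 2, the variables $\phi_j=(\mathbf 1[j\in S_q]-q)/\sqrt{q(1-q)}$, for $j\in S$, are orthonormal. They satisfy $\mathbb E[F(S_q)\phi_j]=\sqrt{q(1-q)}\,\partial_jf(S)$. Bessel's inequality gives $q(1-q)\sum_jI_j(S)^2\le\mathbb E\|F(S_q)\|^2\le1$.

Part 3 is trivial if $i\notin S$. Otherwise let $\tilde F(T)=F(T+i)-F(T)$, which has norm at most $2$, and define $\tilde f$ from $\tilde F$ as above. For $j\in S-i$,
$$\partial_jf(S)-\partial_jf(S-i)=q\,\partial_j\tilde f(S-i).$$
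The triangle inequality and part 2, applied to $\tilde F/2$, bound the sum by $q^2\cdot4\cdot2/q=8q$. ∎

> **Algorithm 2** $\mathcal A_{\sf retire}$: Private averaging with retirement
>
> **Input:** function $F$, number of rounds $r$, parameter $\ell\ge1$, rate $q\le1/(512r^2\ell^2)$.
>
> 1. Set $\sigma_1=(2r\ell)^{-1/2}$, $\sigma_2=30q\sqrt\ell/r$, $S_1=[s]$, and $c_i=0$ for all $i$.
> 2. For $t=1,\dots,r$:
>    - for every $i\in[s]$, add $I_i(S_t)+\mathcal N(0,\sigma_1^2)$ to $c_i$;
>    - set $S_{t+1}=\{i\in S_t:c_i\le2\}$.
> 3. Output $\frac1r\sum_{t=1}^rf(S_t)+\mathcal N(0,\sigma_2^2I)$.

Call an index $i$ *quiet* if all partial sums of the noise added to $c_i$ lie in $[-1,1]$. By the Gaussian tail bound, each index is quiet except with probability $2re^{-\ell}$.

**Theorem 4.2** (Privacy guarantee for $\mathcal A_{\sf retire}$). *Algorithm 2 is $(1,8re^{-\ell})$-differentially private.*

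*Proof.* Fix $i$. We compare the actual run with a reference run that starts from $[s]-i$ and therefore does not depend on record $i$. In both runs, additionally release every increment of every counter $c_j$ with $j\ne i$.

Fix any quiet noise sequence for $c_i$. The released history before round $t$ then determines the actual set $S_t$, and the reference set under that history is $S_t-i$. By Lemma 4.1, the two vectors released in round $t$ have means within $\sqrt{8q}$ of each other.

For every history we also have $\sum_tI_i(S_t)\le5$. Indeed, before the last round in which $i$ is present, its counter is at most $2$. Its accumulated influence is then at most $3$, and that last round adds at most $2$. By Lemma 4.1, the means of the final outputs are within $5q/r$.

Lemma 2.5 therefore applies with
$$\kappa^2=\frac{8qr}{\sigma_1^2}+\frac{25q^2}{r^2\sigma_2^2}=16qr^2\ell+\frac1{36\ell}\le\frac1{16\ell}.$$
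The runs are thus $(1/2,e^{-\ell})$-close. Averaging over the noise of $c_i$ makes them $(1/2,(2r+1)e^{-\ell})$-close. Two datasets that differ in record $i$ share the same reference run, and $(1+e^{1/2})(2r+1)\le8r$. ∎

**Theorem 4.3** (Utility guarantee for $\mathcal A_{\sf retire}$). *Except with probability $2rse^{-\ell}$, Algorithm 2 retires at most $2r^2/q$ records.*

*Proof.* Suppose that every index is quiet. A retired index has $\sum_tI_i(S_t)>1$, and hence $\sum_tI_i(S_t)^2>1/r$ by Cauchy–Schwarz. By Lemma 4.1, the sum of these squares over all $i$ and $t$ is at most $2r/q$. ∎

**Implementation:** In round $t$, estimate $f(S_t)$ and each $\partial_if(S_t)$ from $M$ fresh random subsets. All these evaluations of $F$ fit in one batch. Each estimate has expected error at most $2/\sqrt M$. Gaussians with covariance $\sigma^2I$ and means $a,b$ are at total variation distance at most $\|a-b\|/\sigma$. Coupling round by round, the implemented and exact algorithms thus produce the same sets and output except with probability
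$$\frac2{\sqrt M}\Big(\frac{sr}{\sigma_1}+\frac1{\sigma_2}\Big).$$
We choose $M$ to make this at most $e^{-\ell}$. The implementation is then $(1,12re^{-\ell})$-differentially private.

### 4.2 Instantiation: Binary Classification

We halve the error in successive phases, using each phase's predictions as the center of the next clipping ball.

**Theorem 4.4** (Sample complexity upper bound with retraining). *There is an absolute constant $C$ with the following property. Let $\alpha,\epsilon,\delta\in(0,1)$, put $\ell=C\ln(eVm/(\alpha\delta))$, and suppose $\alpha m\ge C\ell$. Let $1\le r\le\min\{(\alpha m)^{1/6},\sqrt V\}$ be an integer. Then there is a confined, $2\alpha$-accurate algorithm with $r\lceil\log_2(1/\alpha)\rceil$ rounds and*
$$n=O\left(\frac{\ell^3\,V\sqrt{m/\alpha}}{\epsilon\,r}\right).$$
*It is $(\epsilon,\delta)$-differentially private for every map $\Theta$. Its number of calls and its running time are polynomial in $n,m$ and $1/\delta$.*

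*Proof.* We first construct a $(1,\delta)$-differentially private algorithm. Start with $w=0\in\{0,1\}^m$ and put $P=\lceil\log_2(1/\alpha)\rceil$. For $a=1,\frac12,\dots,2^{1-P}$, run a phase on a fresh block of $s$ examples, with
$$R=\sqrt{am},\qquad q=\frac r{512\,\ell^2R},\qquad s=\left\lceil\frac{C_1V\ell}{aq}\right\rceil,$$
where $C_1$ is a large constant. Since $a>\alpha$, we have $r^3\le R$, so $q$ is admissible in Algorithm 2.

For $T\subseteq[s]$, let $h_T\in\{0,1\}^m$ be the predictions on the queries of the model trained on the examples indexed by $T$. Let $F(T)$ be the projection of $(h_T-w)/R$ onto the unit ball. Run Algorithm 2 to obtain a vector $z$. Replace $w$ by $w+Rz$, rounded coordinatewise to the nearer of $0$ and $1$.

*Privacy.* Each example belongs to one block. Earlier phases do not depend on it, and later phases depend on it only through the output of its own phase. The whole procedure is therefore $(1,12re^{-\ell})$-differentially private, and $12re^{-\ell}\le\delta$.

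*Accuracy.* Let $y$ be the vector of true query labels. We show that a phase starting with $\|w-y\|^2\le am$ ends, with high probability, with at most $am/2$ mistakes.

Call $T$ *bad* if $\|h_T-y\|^2>am/64$, and put $\Gamma=4r^2+\ell$. Draw $T\sim[s]_q$ independently of the data. Each of the following statements fails with probability at most $e^{-\Gamma}$, given the preceding ones.

1. $|T|\ge qs/2$, by a Chernoff bound.
2. The model trained on $T$ has error at most $a/256$, by Lemma 2.3 and $r^2\le V$.
3. $T$ is not bad. Here a Chernoff bound gives failure probability $e^{-am/128}$, and our assumptions imply $am\ge128\Gamma$.

By Markov's inequality, except with probability $192e^{-\ell}/a$ over the examples and queries,
$$\Pr_{T\sim[s]_q}[T\text{ is bad}]\le e^{-4r^2}a/64. \tag{8}$$

The sets $S_t$ depend on the data, so we need a bound that holds for all large sets at once. Suppose that $S$ omits at most $2r^2/q$ indices. Then $S_q$ is distributed as $[s]_q$ conditioned on an event of probability at least $(1-q)^{2r^2/q}\ge e^{-4r^2}$. Under (8), every such $S$ therefore satisfies
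$$\mathbb E_{T\sim S_q}\|h_T-y\|^2\le\frac{am}{64}+\frac a{64}\,m=\frac{am}{32}.$$
By Theorem 4.3, this applies to all the sets $S_t$ with high probability.

The point $y$ lies in the ball of radius $R$ around $w$. Projection onto this ball cannot increase the distance to $y$, so $\|w+RF(T)-y\|\le\|h_T-y\|$. Writing $\bar f=\frac1r\sum_tf(S_t)$, convexity gives
$$\|w+R\bar f-y\|^2\le am/32 .$$
The noise in each coordinate of $w+Rz$ has standard deviation $R\sigma_2=30/(512\ell^{3/2})$. Except with probability $2me^{-\ell}$, it is at most $1/4$ in absolute value in every coordinate. Each rounding mistake then contributes at least $1/16$ to the last squared norm. Hence there are at most $am/2$ mistakes.

Including the implementation error, a phase fails with probability at most $(2rs+2m+192/a+1)e^{-\ell}$. For large $C$, these probabilities sum to at most $\alpha$. If no phase fails, the final vector has at most $2^{-P}m\le\alpha m$ mistakes. The algorithm is thus $2\alpha$-accurate.

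*Sample size.* The block sizes grow geometrically and sum to $n'=O(\ell^3V\sqrt{m/\alpha}/r)$. Draw these $n'$ examples without replacement from a dataset of size $n=\lceil2n'/\epsilon\rceil$. They are still independent examples, and Lemma 2.6 gives $(\epsilon,\delta)$-differential privacy. ∎

**The resulting trade-off:** Suppose that the total budget is $r\le\min\{(\alpha m)^{1/6},\sqrt V\}$ rounds. Apply Theorem 4.4 at error $\alpha/2$, dividing the rounds among the phases. If $r$ or $\alpha m$ is too small for this, then $r$ is at most logarithmic and the algorithm of [BTT18] suffices. Under the hypotheses of Theorem 3.8, with $\delta\le\epsilon/\sqrt{\alpha m}$, the optimal sample complexity of confined algorithms with polynomially many calls is therefore
$$\tilde\Theta\left(\frac{V\sqrt{m/\alpha}}{\epsilon\,r}\right).$$
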